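\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbf R}\def\C{\mathbf C}\def\S{\mathbf S}\def\V{\mathbf V}
\def\D{\mathbf D}\def\F{\mathbf F}\def\d{\mathrm d}
\def\lep{\preceq_{\mathrm{par}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{center}
{\bf PARABOLIC REGULARITY OF SPECTRAL FUNCTIONS\\ OF NONSYMMETRIC MATRICES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Mohammadi and Sarabi proved that parabolic regularity passes between a spectral function of real symmetric matrices and its symmetric part, assuming convexity, relative Lipschitz continuity and parabolic epi-differentiability. We remove these hypotheses together with the symmetry of the matrix. For an arbitrary function of the eigenvalues of a real symmetric, real or complex matrix, the equivalence and the formula for the second subderivative hold at every diagonalizable matrix and every regular subgradient. At a complex matrix with arbitrary Jordan structure, we compute the second subderivative exactly from a weighted difference quotient in $n$ variables. This quotient always characterizes twice epi-differentiability, and it characterizes parabolic regularity when no eigenvalue is both defective and derogatory. Both restrictions on the Jordan structure are sharp for complex matrices. As an application, we find all regular subgradients for which the spectral abscissa is parabolically regular at a Jordan block.\par}

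\section{Introduction}

The subject of this paper is the second-order behavior of functions that depend on a matrix only through its eigenvalues. Let $\V$ be the space $\S^n$ of real symmetric matrices, or one of the full matrix spaces $\R^{n\times n}$ and $\C^{n\times n}$. A function $g:\V\to[-\infty,\infty]$ is \emph{spectral} if
\begin{equation}\label{spec}
g(X)=\theta(\lambda(X)),\qquad X\in\V,
\end{equation}
where $\lambda(X)$ lists the eigenvalues of $X$ with their algebraic multiplicities and $\theta$ is symmetric, that is, invariant under permutations.

On $\S^n$, many properties pass from $\theta$ to $g$, among them convexity \cite{da}, twice differentiability \cite{ls} and prox-regularity \cite{dlms}. Mohammadi and Sarabi \cite[Theorem~5.8]{ms} added parabolic regularity to this list and computed the second subderivative of $g$. They assume that the function is convex, lower semicontinuous, locally Lipschitz relative to its domain and parabolically epi-differentiable. He, Kan and Song \cite{hks} carried this program over to singular values. Ding, Sarabi and Wang \cite[Theorem~3.4]{dsw} showed that twice epi-differentiability transfers on $\S^n$ without convexity. They keep the relative Lipschitz assumption and leave the removal of convexity from \cite{ms} for future work.

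For nonsymmetric matrices, Burke and Overton \cite{bo} developed the first-order theory; see also \cite{blo,be}. The leading example is the spectral abscissa $\max_i\re\lambda_i(X)$, which is neither convex nor locally Lipschitz, although its symmetric part is polyhedral. We know of no earlier transfer theorem for second subderivatives, twice epi-differentiability or parabolic regularity in this setting.

We ask how far the theorem of \cite{ms} extends, and find that the answer is decided by the Jordan structure of $X$. At a diagonalizable matrix it holds in all three spaces with no assumption on $\theta$ (Theorem~\ref{diag}). At any other complex matrix it fails, even for a convex ${\cal C}^2$ function $\theta$ (Theorem~\ref{sharp}). There the difference quotient of $\theta$ has to be replaced by one adapted to the Jordan blocks. After this change, the formula for the second subderivative and the characterization of twice epi-differentiability hold at \emph{every} complex matrix (Theorem~\ref{main}). The characterization of parabolic regularity holds for all $\theta$ exactly when each eigenvalue of $X$ is semisimple or has a single Jordan block.

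The proof in \cite{ms} rests on a parabolic expansion of $\lambda$, whose remainder is absorbed by Lipschitz continuity. Neither tool is available here, since a perturbation of size $t$ can move eigenvalues by $t^{1/n}$. We solve an inverse eigenvalue problem instead: a prescribed spectrum is realized \emph{exactly} by a matrix $X+tH'$, with $H'$ close to a prescribed direction $H$. No remainder then appears inside $\theta$.

Section~\ref{s2} fixes notation and reduces the problem to block diagonal perturbations. Section~\ref{s3} treats diagonalizable matrices. Section~\ref{s4} solves the inverse problem near a nilpotent matrix. Section~\ref{s5} contains the theorem for arbitrary Jordan structure, its sharpness, and the application to the spectral abscissa.

\section{Notation}\label{s2}

All spaces are regarded as real Euclidean spaces, with $\langle A,B\rangle=\re\tr(A^*B)$ for matrices and $\langle y,w\rangle=\re\sum_i\bar y_iw_i$ on $\C^n$. We write $[A,B]=AB-BA$. In \eqref{spec} we put $\theta=\infty$ at the vectors of $\C^n$ that are not spectra of matrices in $\V$. Thus $\theta$ lives on $\R^n$ when $\V=\S^n$.

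Let $f$ be finite at $\bar x$. A vector $v$ is a \emph{regular subgradient}, $v\in\widehat\partial f(\bar x)$, if $f(\bar x+u)\ge f(\bar x)+\langle v,u\rangle+o(\|u\|)$. The second-order difference quotients and the \emph{second subderivative} are
\[
\Delta_t^2f(\bar x,v)(w)=\frac{f(\bar x+tw)-f(\bar x)-t\langle v,w\rangle}{t^2/2},\qquad
\d^2f(\bar x,v)(w)=\liminf_{t\downarrow0,\ w'\to w}\Delta_t^2f(\bar x,v)(w').
\]
We need the related notions for a general family $q=(q_t)_{t>0}$ of extended-real-valued functions. Put $q_0(w)=\liminf_{t\downarrow0,\,w'\to w}q_t(w')$. An \emph{approach} to $w$ is a sequence $(t_k,w_k)$ with $t_k\downarrow0$ and $w_k\to w$. It is \emph{optimal} if $q_{t_k}(w_k)\to q_0(w)$, and \emph{parabolic} if $\|w_k-w\|=O(t_k)$. If $q_0(w)=\infty$, every approach is optimal.

\begin{Definition}[parabolic regularity]
The family $q$ is \emph{parabolically regular at $w$} if some parabolic approach to $w$ is optimal. It \emph{epi-converges at $w$} if every sequence $t_k\downarrow0$ is part of an optimal approach to $w$. When no point is named, the property is required at every $w$. The function $f$ is \emph{parabolically regular} (respectively, \emph{twice epi-differentiable}) at $\bar x$ for $v$ if the family $\Delta^2f(\bar x,v)$ is parabolically regular (respectively, epi-converges).
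\end{Definition}

For $v\in\widehat\partial f(\bar x)$ these are the notions of \cite[Definitions~13.65 and 13.6]{rw}, and for convex $f$ they are the ones used in \cite{ms}.

Given two families, write $(q,w)\preceq(p,u)$ if for every approach $(t_k,u_k)$ to $u$ there is an approach $(t_k,w_k)$ to $w$ with $q_{t_k}(w_k)\le p_{t_k}(u_k)+o(1)$ for large $k$. Write $\lep$ if, in addition, the second approach can be taken parabolic whenever the first one is. Write $\sim$ if $\lep$ holds in both directions.

\begin{Lemma}[comparison of families]\label{comp}
Suppose that $(q,w)\preceq(p,u)$ and $(p,u)\preceq(q,w)$. Then $q_0(w)=p_0(u)$, and $q$ epi-converges at $w$ if and only if $p$ does at $u$. If also $(q,w)\lep(p,u)$ and $p$ is parabolically regular at $u$, then $q$ is parabolically regular at $w$.
\end{Lemma}
\begin{proof}
Applying the two relations to optimal approaches gives $q_0(w)\le p_0(u)\le q_0(w)$. Hence both relations turn optimal approaches into optimal approaches with the same $t_k$.
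\end{proof}

For example, if $\ell$ is ${\cal C}^2$ near $\bar x$ and $\nabla\ell(\bar x)=v$, Taylor's formula gives
\begin{equation}\label{smooth}
\big(\Delta^2f(\bar x,v),\,w\big)\sim\big(\Delta^2(f-\ell)(\bar x,0)+\nabla^2\ell(\bar x)(w,w),\,w\big),
\end{equation}
where the Hessian term is a constant added to the family.

From now on, $g$ is given by \eqref{spec} and is finite at $X\in\V$. Let $\mu_1,\dots,\mu_r$ be the distinct eigenvalues of $X$, with multiplicities $n_m$ and spectral projectors $P_m$ on $\C^n$. Put $x=\lambda(X)$ and $\alpha_m=\{i\mid x_i=\mu_m\}$. For $H\in\V$, the \emph{block} $H_{[m]}$ is the restriction of $P_mH$ to the range of $P_m$. The operator $N_m=X_{[m]}-\mu_mI$ is nilpotent. The eigenvalue $\mu_m$ is \emph{semisimple} if $N_m=0$ and \emph{defective} otherwise. It is \emph{derogatory} if $N_m$ has at least two Jordan blocks. Diagonalizable always means diagonalizable over $\C$. Set
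\[
H^{\d}=\sum_{m=1}^rP_mHP_m\in\V,\qquad \D=\{D\in\V\mid D=D^{\d}\}.
\]
For $D\in\D$, the eigenvalues of $X+tD$ are those of the operators
\begin{equation}\label{blocks}
\mu_mI+N_m+tD_{[m]},\qquad m=1,\dots,r.
\end{equation}
Since the blocks of $X$ have disjoint spectra, the equations $[K,X]=H-H^{\d}$ and $\sum_mP_mKP_m=0$ have a unique solution $K=K(H)$, linear in $H$. By uniqueness, $K(H)$ is real if $\V=\R^{n\times n}$, and real skew-symmetric if $\V=\S^n$. The next result is based on the classical smooth block diagonalization (cf.\ \cite{ar}).

\begin{Proposition}[reduction to block diagonal directions]\label{red}
Let $Y\in\V$ be such that $Y^*$ commutes with $X$, and let $p_t$ be the restriction of $\Delta_t^2g(X,Y)$ to $\D$. Then, for every $H\in\V$,
\[
\big(\Delta^2g(X,Y),\,H\big)\sim\big(p+\Gamma(H),\,H^{\d}\big),\qquad\text{where }\ \Gamma(H)=\langle Y,[H,K(H)]\rangle .
\]
\end{Proposition}
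\begin{proof}
Define $\Psi:\V\to\V$ by $\Psi(E)=e^{K(E)}(X+E^{\d})e^{-K(E)}-X$. Then $g(X+\Psi(E))=g(X+E^{\d})$ and
\[
\Psi(E)=E+[K(E),E^{\d}]+\tfrac12[K(E),E-E^{\d}]+O(\|E\|^3).
\]
In particular, $\Psi$ is a smooth local diffeomorphism at $0$ with derivative $I$. Since $Y^*$ commutes with each $P_m$, we have $\langle Y,A\rangle=\langle Y,A^{\d}\rangle$ for all $A\in\V$. Also $[K(E),E^{\d}]^{\d}=0$. Therefore $\langle Y,\Psi(E)\rangle=\langle Y,E^{\d}\rangle-\frac12\Gamma(E)+O(\|E\|^3)$, and for bounded $E$,
\[
\Delta_t^2g(X,Y)\big(\Psi(tE)/t\big)=p_t(E^{\d})+\Gamma(E)+O(t).
\]
Given an approach $(t_k,H_k)$ to $H$, apply this with $E_k=\Psi^{-1}(t_kH_k)/t_k$ and put $D_k=E_k^{\d}$. Given an approach $(t_k,D_k)$ to $H^{\d}$ in $\D$, apply it with $E_k=D_k+H-H^{\d}$ and put $H_k=\Psi(t_kE_k)/t_k$. In both cases $H_k=E_k+O(t_k)$, so parabolic approaches remain parabolic.
\end{proof}

For $\C^{n\times n}$, the following description of subgradients is due to Burke and Overton \cite{bo}; for $\S^n$, see \cite{l99}. We include a proof for all three spaces. Its last step is a theorem of Brickman and Fillmore \cite{bf}.

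\begin{Proposition}[regular subgradients]\label{sub}
If $Y\in\widehat\partial g(X)$, then $Y^*$ commutes with $X$. If moreover $\V=\F^{n\times n}$ with $\F\in\{\R,\C\}$, then $Y^*$ is a polynomial in $X$.
\end{Proposition}
\begin{proof}
The function $g$ is constant on the curves $e^{\tau K}Xe^{-\tau K}$, where $K$ is real skew-symmetric for $\S^n$ and arbitrary in $\V$ otherwise. Hence $0=\langle Y,[K,X]\rangle=\re\tr(K[X,Y^*])$ for all such $K$, which gives $[X,Y^*]=0$.

Let $\V=\F^{n\times n}$ and let $M\subset\F^n$ be $X$-invariant. For $u\in M$ and $v\perp M$, the matrices $X+\tau uv^*$ all have the same spectrum. Thus $\re v^*Y^*u=0$, and so $Y^*M\subset M$. By the cyclic decomposition, $\F^n=\F[X]u\oplus M'$, where $M'$ is invariant and $u$ has the same minimal polynomial as $X$. Then $Y^*u=\pi(X)u$ for a polynomial $\pi$, and $Y^*=\pi(X)$ on $\F[X]u$ by commutation. For $v\in M'$ there is a polynomial $\rho$ with $Y^*(u+v)=\rho(X)(u+v)$. Comparing components gives $\rho(X)u=\pi(X)u$, hence $\rho(X)=\pi(X)$ and $Y^*v=\pi(X)v$.
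\end{proof}

\section{Spectral Functions at Diagonalizable Matrices}\label{s3}

Eigenvalues of a nonsymmetric matrix need not depend on it in a Lipschitz way. The inverse problem, however, always has a solution with a linear error bound.

\begin{Lemma}[prescribing eigenvalues]\label{lift}
Let $\F\in\{\R,\C\}$ and let $w$ list the eigenvalues of $A\in\F^{\nu\times\nu}$.
\begin{itemize}
\item[\rm(a)] Let $w_k\to w$, where for $\F=\R$ each list $w_k$ is invariant under conjugation up to order. Then, for large $k$, there are $A_k\in\F^{\nu\times\nu}$ with eigenvalues $w_k$ and $\|A_k-A\|=O(\|w_k-w\|)$.
\item[\rm(b)] If $A_k\to A$, the eigenvalues of $A_k$ can be listed as $w_k\to w$. If $A$ is diagonalizable, then $\|w_k-w\|=O(\|A_k-A\|)$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Over $\C$, triangularize $A$ with diagonal $w$ and replace the diagonal by $w_k$. Over $\R$, use the real Jordan form and treat each real eigenvalue and each conjugate pair separately. The part belonging to a nonreal pair $\eta,\bar\eta$ is the real form of a complex matrix with the single eigenvalue $\eta$, so the complex case applies. The part belonging to a real $\eta$ is upper bidiagonal with superdiagonal entries in $\{0,1\}$. Give each nonreal pair $a\pm ib$ of entries of $w_k$ near $\eta$ two consecutive diagonal positions. Replace the corresponding $2\times2$ block by
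\[
\begin{pmatrix}a&b\\-b&a\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}a&1\\-b^2&a\end{pmatrix},
\]
according as its superdiagonal entry is $0$ or $1$. Put the real entries of $w_k$ near $\eta$ in the remaining diagonal positions. The result is block triangular and has the required properties.

(b) The first claim is the continuity of eigenvalues. The second follows from Gershgorin's theorem in an eigenbasis of $A$.
\end{proof}

In the rest of this section $X$ is diagonalizable and $Y\in\widehat\partial g(X)$. Let $\lambda'(X;H)$ be a vector whose $\alpha_m$-part lists the eigenvalues of $H_{[m]}$. The order is nonincreasing if $\V=\S^n$ and arbitrary otherwise. Define $y\in\C^n$ as follows. If $\V=\S^n$, its $\alpha_m$-part lists the eigenvalues of $Y_{[m]}$ in nonincreasing order. Otherwise Proposition~\ref{sub} gives $Y^*=\sum_m\bar\eta_mP_m$ for some $\eta_m\in\C$, and we put $y_i=\eta_m$ for $i\in\alpha_m$. Finally, let
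\[
S_m=\sum_{l\ne m}\frac{P_l}{\mu_m-\mu_l},\qquad
\gamma(H)=\langle y,\lambda'(X;H)\rangle-\langle Y,H\rangle=\gamma(H^{\d}).
\]
On the two full matrix spaces $\gamma\equiv0$. On $\S^n$, Fan's inequality \cite[Theorem~1.2.1]{bl} says that $\gamma(H)\ge0$, with equality exactly when $Y_{[m]}$ and $H_{[m]}$ have a simultaneous ordered spectral decomposition for each $m$.

\begin{Theorem}[transfer at diagonalizable matrices]\label{diag}
Let $g=\theta\circ\lambda$ be any spectral function on $\S^n$, $\R^{n\times n}$ or $\C^{n\times n}$. Let $X$ be diagonalizable and $Y\in\widehat\partial g(X)$.
\begin{itemize}
\item[\rm(a)] If $\gamma(H)>0$, then $\d^2g(X,Y)(H)=\infty$. For every other $H\in\V$,
\[
\d^2g(X,Y)(H)=\d^2\theta(x,y)\big(\lambda'(X;H)\big)+2\sum_{m=1}^r\langle Y,P_mHS_mHP_m\rangle .
\]
\item[\rm(b)] $g$ is parabolically regular at $X$ for $Y$ if and only if $\theta$ is parabolically regular at $x$ for $y$.
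\item[\rm(c)] $g$ is twice epi-differentiable at $X$ for $Y$ if and only if $\theta$ is twice epi-differentiable at $x$ for $y$.
\end{itemize}
\end{Theorem}
\begin{proof}
Here $K(H)=\sum_{l\ne m}P_mHP_l/(\mu_l-\mu_m)$, so $P_m[H,K(H)]P_m=2P_mHS_mHP_m$ and the last term in (a) is $\Gamma(H)$. By Proposition~\ref{red}, it suffices to compare the family $p$ on $\D$ with $q=\Delta^2\theta(x,y)$. By \eqref{blocks},
\begin{equation}\label{pq}
p_t(D)=q_t\big(\lambda'(X;D)\big)+2\gamma(D)/t,\qquad D\in\D .
\end{equation}

Consider first the full matrix spaces, where $\gamma\equiv0$. Over $\C$, the blocks of $D\in\D$ are arbitrary, and the set $W$ of all vectors $\lambda'(X;D)$ is $\C^n$. Over $\R$, the block of a real eigenvalue is an arbitrary real matrix, and the blocks of a nonreal pair are an arbitrary complex matrix and its conjugate. Then $W$ consists of the $w$ for which $w_{\alpha_l}$ is a permutation of $\overline{w_{\alpha_m}}$ whenever $\mu_l=\bar\mu_m$, including $l=m$. In both cases $W$ is closed, and each of its points comes from some $D$ with diagonalizable blocks. For bounded $w\notin W$ and small $t$ we have $q_t(w)=\infty$, so $q_0=\infty$ outside $W$.

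Let $w=\lambda'(X;D)$. Applying Lemma~\ref{lift}(a) to the blocks, and taking $D_k=D$ whenever $w_k\notin W$, gives $(p,D)\lep(q,w)$. Lemma~\ref{lift}(b) gives $(q,w)\preceq(p,D)$, with $\lep$ if the blocks of $D$ are diagonalizable. All three assertions follow from Lemma~\ref{comp}.

Now let $\V=\S^n$. There is an orthogonal $U$ with $X=U\Diag(x)U^\top$ and $Y=U\Diag(y)U^\top$. For any such $U$,
\begin{equation}\label{pq2}
p_t\big(U\Diag(w)U^\top\big)=q_t(w),\qquad w\in\R^n .
\end{equation}
Since $Y\in\widehat\partial g(X)$, this shows that $\liminf_k t_kq_{t_k}(w_k)\ge0$ for every approach. By \eqref{pq} and the continuity of $\gamma$, we get $p_0(D)=\infty$ if $\gamma(D)>0$. If $\gamma(D)=0$ and $w=\lambda'(X;D)$, we can choose $U$ so that also $D=U\Diag(w)U^\top$. Then \eqref{pq2} gives $(p,D)\lep(q,w)$. The reverse relation follows from \eqref{pq}, because $\gamma\ge0$ and ordered eigenvalues are Lipschitz on symmetric matrices. This proves (a) and the ``if'' parts of (b) and (c).

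For the converses, take any $w\in\R^n$ and put $D=U\Diag(w)U^\top$. If $\gamma(D)>0$, then $q_0(w)\ge p_0(D)=\infty$. If $\gamma(D)=0$, then $w$ maximizes $\langle y,\cdot\rangle$ among its rearrangements within the sets $\alpha_m$. Hence $w_i\ge w_j$ whenever $i,j\in\alpha_m$ and $y_i>y_j$. So $\lambda'(X;D)$ is obtained from $w$ by a permutation that fixes $x$ and $y$. Each $q_t$ is invariant under that permutation, and therefore $(q,w)\sim(q,\lambda'(X;D))\sim(p,D)$.
\end{proof}

Theorem~\ref{diag} contains \cite[Theorem~5.8]{ms}. In the convex symmetric case, $y=\lambda(Y)$ and $S_m=(\mu_mI-X)^\dagger$, and $\gamma$ vanishes on the critical cone. Moreover, by \cite[Theorem~6]{l99}, every subgradient of $\theta$ at $x$ occurs as a vector $y$, up to a permutation fixing $x$. Our use of Fan's inequality follows \cite[Propositions~5.3 and 5.4]{ms}. On $\S^n$, part (c) and, for twice epi-differentiable functions, the formula in (a) were proved in \cite{dsw} under relative Lipschitz continuity.

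\section{Characteristic Polynomials near Nilpotent Matrices}\label{s4}

This section provides the substitute for Lemma~\ref{lift} at a defective eigenvalue. Let $N\in\C^{\nu\times\nu}$ be nilpotent, with Jordan blocks of sizes $\nu_1\ge\dots\ge\nu_s$. Put
\[
\sigma_l=\nu_1+\dots+\nu_l,\qquad d_j=\min\{l\mid\sigma_l\ge j\},\quad j=1,\dots,\nu .
\]
Thus $d_1=1$ and $d_\nu=s$. If $N\ne0$, then $\nu_1\ge2$ and hence
\begin{equation}\label{dj}
d_j\le j-1\qquad\text{for }j\ge2 .
\end{equation}
For $t\ne0$ and $E\in\C^{\nu\times\nu}$, define $F(t,E)\in\C^\nu$ by
\begin{equation}\label{F}
\det(zI-N-tE)=z^\nu+\sum_{j=1}^\nu t^{d_j}F_j(t,E)\,z^{\nu-j}.
\end{equation}

\begin{Proposition}[prescribing the characteristic polynomial]\label{open}
The map $F$ has the following properties.
\begin{itemize}
\item[\rm(a)] It is polynomial in $(t,E)$, and $F_j(0,\cdot)$ is homogeneous of degree $d_j$.
\item[\rm(b)] For every $E$ and all sequences $t_k\downarrow0$ and $c_k\to F(0,E)$, there are $E_k\to E$ with $F(t_k,E_k)=c_k$ for large $k$.
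\item[\rm(c)] Call $E$ a \emph{submersion point} if the derivative of $F(0,\cdot)$ at $E$ is onto. At such a point one can have $\|E_k-E\|=O(t_k+\|c_k-F(0,E)\|)$ in {\rm(b)}.
\item[\rm(d)] The submersion points form an open dense set, which $F(0,\cdot)$ maps onto $\C^\nu$. If $s=1$, every $E$ is a submersion point.
\end{itemize}
\end{Proposition}
\begin{proof}
We may assume that $N$ is in upper Jordan form, with blocks in the order above.

(a) The coefficient of $t^l$ in the determinant is a combination of minors of order $\nu-l$ of $zI-N$, with coefficients homogeneous of degree $l$ in $E$. The Smith form of $zI-N$ is $\Diag(1,\dots,1,z^{\nu_s},\dots,z^{\nu_1})$. For $l\le s$ these minors are therefore divisible by $z^{\nu-\sigma_l}$, where $\sigma_0=0$. So $t^lz^{\nu-j}$ does not occur when $l<d_j$.

Next we compute $F(0,\cdot)$ on a subspace. Let $A=(A_{ij}(z))$ be an $s\times s$ matrix of polynomials with $\deg A_{ij}<\nu_j$. Partition $\nu\times\nu$ matrices according to the Jordan blocks. Let $E_A$ have the coefficients of $-A_{ij}$, in order of increasing degree, in the last row of its $(i,j)$ block, and zeros elsewhere. In $zI-N-tE_A$, add to the first column of each block column $z^{h-1}$ times its $h$th column, for all $h\ge2$. These first columns then vanish outside the last rows of the block rows. In those rows they form the matrix $\Diag(z^{\nu_i})+tA$. The complementary submatrix is triangular with diagonal entries $-1$. Fixing the sign at $t=0$, we obtain
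\[
\det(zI-N-tE_A)=\det\big(\Diag(z^{\nu_i})+tA\big)=\sum_{J\subset\{1,\dots,s\}}t^{|J|}z^{\nu-\nu(J)}\det A_{JJ},
\]
where $\nu(J)=\sum_{i\in J}\nu_i$. Hence the components $F_j(0,E_A)$ with $d_j=l$ are the coefficients of $z^{\nu_l-1},\dots,z,1$ in
\begin{equation}\label{G}
G_l(A)=\sum_{|J|=l}z^{\sigma_l-\nu(J)}\det A_{JJ}.
\end{equation}

(b) We first find a complex subspace $L$ of dimension $\nu$ on which $F(0,\cdot)$ vanishes only at $0$. For $\varepsilon>0$, put $A^\varepsilon_{ij}=\varepsilon^{ij}A_{ij}$. This multiplies the term of \eqref{G} belonging to a permutation $\pi$ of $J$ by $\varepsilon$ to the power $\sum_{i\in J}i\pi(i)$. By the rearrangement inequality, the least exponent $\omega_l$ occurs only for $J=\{1,\dots,l\}$ and $\pi(i)=l+1-i$. Therefore, uniformly for bounded $A$,
\begin{equation}\label{limit}
\varepsilon^{-\omega_l}G_l(A^\varepsilon)\to\pm\prod_{i=1}^lA_{i,\,l+1-i}\qquad\text{as }\varepsilon\downarrow0 .
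\end{equation}
The product is divisible by $z^{\nu_l}$ exactly when there are integers $e_i\ge0$ with sum $\nu_l$ such that $z^{e_i}$ divides $A_{i,l+1-i}$ for each $i$. Since $e_i\le\nu_l\le\nu_{l+1-i}$, each choice of the $e_i$ sets exactly $\nu_l$ free coefficients of $A$ to zero. Different values of $l$ involve different entries of $A$. So the matrices $A$ for which this divisibility holds for all $l$ form a finite union of subspaces of codimension $\nu$.

Choose a $\nu$-dimensional subspace $L_0$ that meets this union only at $0$. By \eqref{limit} and compactness, there is $\varepsilon>0$ such that $F(0,E_{A^\varepsilon})\ne0$ for all $A$ in the unit sphere of $L_0$. By homogeneity, $L=\{E_{A^\varepsilon}\mid A\in L_0\}$ is the required subspace.

Homogeneity also gives $\kappa>0$ with $\max_j|F_j(0,B)|^{1/d_j}\ge\kappa\|B\|$ for $B\in L$. Fix $E$. The polynomial $F_j(0,E+B)-F_j(0,B)$ has degree less than $d_j$ in $B$. Hence the fibers of $B\mapsto F(0,E+B)$ on $L$ are bounded complex algebraic sets, and so they are finite. It follows that $(0,0)$ is isolated in its fiber for the holomorphic map
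\[
\C\times L\to\C^{\nu+1},\qquad(t,B)\mapsto\big(t,F(t,E+B)\big).
\]
We now use the open mapping theorem \cite[Chapter~5]{gh}: a holomorphic map between spaces of equal dimension sends every neighborhood of a point isolated in its fiber onto a neighborhood of the image point. Since $(t_k,c_k)\to(0,F(0,E))$, this yields $B_k\to0$ with $F(t_k,E+B_k)=c_k$ for large $k$.

(c) This is the implicit function theorem.

(d) Given polynomials $h_i$ with $\deg h_i<\nu_i$, let $A_{i1}=h_i$ and $A_{i,i+1}=-1$, and let all other entries vanish. The only cycles along nonzero entries are $1\to2\to\dots\to l\to1$, and any two of them intersect. So \eqref{G} gives $G_l(A)=h_l$. Thus $F(0,\cdot)$ has an affine right inverse, all of whose values are submersion points. The remaining points form a proper algebraic subset. If $s=1$, then $F(0,\cdot)$ is linear and onto.
\end{proof}

For instance, blocks of sizes $2$ and $1$ give $d=(1,1,2)$ and
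\[
F(0,E)=\big(-\tr E,\ -E_{21},\ E_{21}E_{33}-E_{23}E_{31}\big).
\]
The orders $d_j$, and a family of matrices of the kind used in (d), appear in work on lifting to the spectral ball \cite{tt,ntt}. Panyushev, Premet and Yakimova \cite[Section~5]{ppy} proved that the initial forms of the coefficients of the characteristic polynomial, on a slice through $N$, form a regular sequence. The existence of $L$ is a form of their theorem; we gave a direct proof for completeness.

\section{Parabolic Regularity at Arbitrary Matrices}\label{s5}

In this section $\V=\C^{n\times n}$ and $X$ has any Jordan structure. We fix a function $\phi$, holomorphic near the spectrum of $X$, and put
\begin{equation}\label{Y}
Y=\phi'(X)^* .
\end{equation}
By Proposition~\ref{sub}, every regular subgradient of $g$ at $X$ has this form. The function $\ell(Z)=\re\tr\phi(Z)$ is spectral and smooth near $X$. Its gradient at $X$ is $Y$, and differentiating Cauchy's formula for $\phi'(Z)$ gives its Hessian
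\[
\Xi(H):=\nabla^2\ell(X)(H,H)=\re\frac1{2\pi i}\oint\phi'(z)\tr\Big(\big((zI-X)^{-1}H\big)^2\Big)\,dz .
\]
The integral is over small circles around the eigenvalues. Near $X$ we have $g-\ell=\theta_\phi\circ\lambda$, where $\theta_\phi(u)=\theta(u)-\re\sum_i\phi(u_i)$. Only the values of $\theta_\phi$ near $x$ will matter.

For a defective $\mu_m$, let $d^m_j$ and $F^m$ be the objects of Section~\ref{s4} for $N_m$. For $t>0$ and $c=(c^1,\dots,c^r)\in\C^n$ with $c^m\in\C^{n_m}$, define $x(t,c)\in\C^n$ as follows. If $\mu_m$ is semisimple, its $\alpha_m$-part has the entries $\mu_m+tc^m_j$. If $\mu_m$ is defective, its $\alpha_m$-part lists the roots of
\[
(z-\mu_m)^{n_m}+\sum_{j=1}^{n_m}t^{d^m_j}c^m_j\,(z-\mu_m)^{n_m-j}.
\]
The \emph{Jordan quotient} of $\theta$ is the family
\[
Q_t(c)=\frac{\theta_\phi(x(t,c))-\theta_\phi(x)}{t^2/2}.
\]
It depends on $X$ only through the eigenvalues and the sizes of the Jordan blocks. Put $y_i=\overline{\phi'(x_i)}$. If $X$ is diagonalizable, we can take $\phi$ affine near each eigenvalue, and then $Q=\Delta^2\theta(x,y)$. If no defective eigenvalue is derogatory, all $d^m_j$ equal $1$. Then $Q$ is the ordinary quotient $\Delta^2\vartheta(0,0)$ of the function $\vartheta(c)=\theta_\phi(x(1,c))$.

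The role of $\lambda'(X;H)$ is played by the vector $\Lambda(H)$. Its $m$th part lists the eigenvalues of $H_{[m]}$, in any order, if $\mu_m$ is semisimple, and equals $F^m(0,H_{[m]})$ if $\mu_m$ is defective. Let $\cal R$ be the open dense set of those $H$ for which $H_{[m]}$ is a submersion point of $F^m$ for every defective $\mu_m$.

\begin{Theorem}[transfer for arbitrary Jordan structure]\label{main}
Let $g=\theta\circ\lambda$ be any spectral function on $\C^{n\times n}$ that is finite at $X$, and let $Y$ be given by \eqref{Y}.
\begin{itemize}
\item[\rm(a)] For every $H\in\C^{n\times n}$,
\[
\d^2g(X,Y)(H)=Q_0\big(\Lambda(H)\big)+\Xi(H).
\]
\item[\rm(b)] $g$ is twice epi-differentiable at $X$ for $Y$ if and only if $Q$ epi-converges.
\item[\rm(c)] $Q$ is parabolically regular if and only if $\Delta^2g(X,Y)$ is parabolically regular at every $H\in\cal R$.
\item[\rm(d)] If no eigenvalue of $X$ is both defective and derogatory, then $g$ is parabolically regular at $X$ for $Y$ if and only if $Q$ is parabolically regular.
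\end{itemize}
\end{Theorem}
\begin{proof}
Let $p_t$ be the restriction of $\Delta_t^2(g-\ell)(X,0)$ to $\D$. By \eqref{smooth}, and by Proposition~\ref{red} for $g-\ell$ and the zero matrix in place of $Y$,
\[
\big(\Delta^2g(X,Y),\,H\big)\sim\big(p+\Xi(H),\,H^{\d}\big).
\]
By \eqref{blocks} and \eqref{F}, we have $p_t(D)=Q_t(c)$ whenever $c^m$ lists the eigenvalues of $D_{[m]}$ for each semisimple $\mu_m$ and $c^m=F^m(t,D_{[m]})$ for each defective $\mu_m$. The blocks of $D$ can be prescribed independently.

Lemma~\ref{lift}(b) and Proposition~\ref{open}(a) therefore give $(Q,\Lambda(H))\preceq(p,H^{\d})$. The relation is $\lep$ if $H_{[m]}$ is diagonalizable for each semisimple $\mu_m$. Lemma~\ref{lift}(a) and Proposition~\ref{open}(b) give $(p,H^{\d})\preceq(Q,\Lambda(H))$. By Proposition~\ref{open}(c), this relation is $\lep$ if $H\in\cal R$. By Proposition~\ref{open}(d), every $c\in\C^n$ equals $\Lambda(H)$ for some $H\in\cal R$ whose blocks at the semisimple eigenvalues are diagonalizable. Lemma~\ref{comp} now gives (a), (b) and (c). Under the assumption of (d), Proposition~\ref{open}(d) shows that ${\cal R}=\C^{n\times n}$.
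\end{proof}

Part (a) yields second-order conditions for minimizing $f+g$, where $f$ is ${\cal C}^2$, $g$ is proper and $Y=-\nabla f(X)\in\widehat\partial g(X)$. By \cite[Theorem~13.24]{rw}, the expression
\[
\nabla^2f(X)(H,H)+\Xi(H)+Q_0(\Lambda(H))
\]
is nonnegative for all $H$ if $X$ is a local minimizer. It is positive for all $H\ne0$ exactly when $f+g$ grows quadratically at $X$.

We next give a condition under which the ordinary second subderivative of $\theta$ suffices even at defective matrices. Let $h=\Delta^2\theta_\phi(x,0)$. By \eqref{smooth},
\[
h_0(w)=\d^2\theta(x,y)(w)-\re\sum_{i=1}^n\phi''(x_i)w_i^2 .
\]
Let $\cal Z$ be the space of vectors that vanish on $\alpha_m$ for semisimple $\mu_m$ and have zero sum on $\alpha_m$ for defective $\mu_m$. Let $w(H)$ have as its $\alpha_m$-part the eigenvalues of $H_{[m]}$ in the first case, and the constant $\tr H_{[m]}/n_m$ in the second. Finally, let
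\[
{\cal K}=\big\{H\ \big|\ F^m_j(0,H_{[m]})=0\ \text{ for all defective }\mu_m\text{ and all }j\ge2\big\}.
\]

\begin{Theorem}[formula in terms of the symmetric part]\label{nondeg}
In the setting of Theorem~\ref{main}, suppose that
\begin{equation}\label{nd}
h_0(\zeta)>0\qquad\text{for all }\zeta\in{\cal Z}\setminus\{0\}.
\end{equation}
Then $\d^2g(X,Y)=\infty$ outside $\cal K$, and
\[
\d^2g(X,Y)(H)=\min_{\zeta\in\cal Z}h_0\big(w(H)+\zeta\big)+\Xi(H)\qquad\text{for }H\in{\cal K}.
\]
If $\theta$ is twice epi-differentiable at $x$ for $y$, then so is $g$ at $X$ for $Y$. If $\theta$ is parabolically regular at $x$ for $y$ and no defective eigenvalue is derogatory, then $g$ is parabolically regular at $X$ for $Y$.
\end{Theorem}
\begin{proof}
Fix $H$ and put $c=\Lambda(H)$ and $w=w(H)$, with the same orders on the semisimple parts. Let $(t_k,c_k)$ be an approach to $c$ with $Q_{t_k}(c_k)$ bounded above. Write $x(t_k,c_k)=x+t_kv_k$. Then $Q_{t_k}(c_k)=h_{t_k}(v_k)$ and $t_kv_k\to0$. For semisimple $\mu_m$ we have $c^m_k=(v_k)_{\alpha_m}$. For defective $\mu_m$,
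\begin{equation}\label{vieta}
(c_k)^m_j=(-1)^j\,t_k^{\,j-d^m_j}\,e_j\big((v_k)_{\alpha_m}\big),
\end{equation}
where $e_j$ is the $j$th elementary symmetric polynomial. The case $j=1$ shows that the projection of $v_k$ onto ${\cal Z}^\perp$ tends to $w$.

Suppose that $\|v_k\|\to\infty$ along a subsequence. Along a further subsequence, $v_k/\|v_k\|$ tends to a unit vector $\zeta\in\cal Z$. Since
\[
h_{t_k\|v_k\|}\big(v_k/\|v_k\|\big)=h_{t_k}(v_k)/\|v_k\|^2,
\]
we get $h_0(\zeta)\le0$, contrary to \eqref{nd}. So $(v_k)$ is bounded, and \eqref{vieta} and \eqref{dj} give $H\in\cal K$. Applying this to an optimal approach, we see that $Q_0(c)<\infty$ implies $H\in\cal K$ and $h_0(w+\bar\zeta)\le Q_0(c)$ for some $\bar\zeta\in\cal Z$.

Conversely, let $H\in\cal K$ and $\zeta\in\cal Z$, and let $(t_k,v_k)$ be an approach to $w+\zeta$. Define $c_k$ by the same relations. By \eqref{dj}, $\|c_k-c\|=O(t_k+\|v_k-w-\zeta\|)$. Thus $(Q,c)\lep(h,w+\zeta)$, and so $Q_0(c)=\min_{\zeta\in\cal Z}h_0(w+\zeta)$. Moreover, an optimal approach to a minimizer $w+\bar\zeta$ yields an optimal approach to $c$ with the same $t_k$, which is parabolic if the first one is. Hence epi-convergence and parabolic regularity pass from $h$ to $Q$. It remains to apply \eqref{smooth} and Theorem~\ref{main}.
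\end{proof}

Condition \eqref{nd} is void for diagonalizable $X$. The next theorem shows that it cannot be omitted from the statement on parabolic regularity at any other matrix. It also shows that the assumptions on the Jordan structure in Theorems~\ref{diag}(b) and \ref{main}(d) are the weakest possible on $\C^{n\times n}$.

\begin{Theorem}[sharpness]\label{sharp}
Let $X\in\C^{n\times n}$ have a defective eigenvalue $\mu_1$.
\begin{itemize}
\item[\rm(a)] There are a convex symmetric ${\cal C}^2$ function $\theta:\C^n\to\R$ and $Y\in\widehat\partial g(X)$ such that $\theta$ is parabolically regular at $x$ for $y$, but $g=\theta\circ\lambda$ is not parabolically regular at $X$ for $Y$.
\item[\rm(b)] If $\mu_1$ is also derogatory, there is a closed spectral set containing $X$ whose indicator function $g$ is not parabolically regular at $X$ for $0$, although its Jordan quotient for $\phi=0$ is parabolically regular.
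\end{itemize}
\end{Theorem}
\begin{proof}
(a) For $u\in\C^n$, let
\[
\psi(u)=\Big(\re\sum_{i\in\alpha_1}u_i-\|u_{\alpha_1}\|^{3/2}\Big)^2 .
\]
This function is ${\cal C}^2$. Indeed, as a function of $u_{\alpha_1}$ it is the sum of a quadratic form and of positively homogeneous functions of degrees $5/2$ and $3$ that are smooth off the origin. Multiply $\psi(\cdot-x)$ by a radial cutoff around $x$, and place permuted copies at the other rearrangements of $x$. This gives a compactly supported symmetric ${\cal C}^2$ function $\widetilde\psi$ with $\widetilde\psi(x+u)=\psi(u)$ for small $u$. For small $\varepsilon>0$, the function $\theta=\|\cdot\|^2+\varepsilon\widetilde\psi$ is convex.

Take $\phi(z)=|\mu_m|^2+2\bar\mu_m(z-\mu_m)+(z-\mu_m)^2$ near $\mu_m$. Then $y=\nabla\theta(x)$, so $\theta$ is parabolically regular at $x$ for $y$. For small $u$,
\[
\theta_\phi(x+u)=2\|\im u\|^2+\varepsilon\psi(u)\ge0=\theta_\phi(x),
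\]
and hence $Y\in\widehat\partial g(X)$. Let $c^1_1=-1$ and let all other entries of $c$ vanish. For small $t$, choose a real $u$, supported on two indices of $\alpha_1$, with sum $t$ and norm $t^{2/3}$. Then $\theta_\phi(x+u)=0$. Since $d^1_2=1$, the vector $x+u$ equals $x(t,c')$, where $c'$ differs from $c$ only in the entry $(c')^1_2=(t-t^{1/3})/2$. Thus $Q_0(c)=0$.

Suppose that a parabolic approach $(t_k,c_k)$ to $c$ is optimal, and write $x(t_k,c_k)=x+u_k$. Then $\im u_k=o(t_k)$, and Vieta's formulas give
\[
\sum_{i\in\alpha_1}(u_k)_i=t_k+O(t_k^2),\qquad
\sum_{i\in\alpha_1}(u_k)_i^2=\big(t_k(c_k)^1_1\big)^2-2t_k(c_k)^1_2=O(t_k^2).
\]
Since $|z|^2=\re z^2+2(\im z)^2$, it follows that $\|(u_k)_{\alpha_1}\|=O(t_k)$. Hence $\psi(u_k)/t_k^2\to1$, which contradicts $Q_{t_k}(c_k)\to0$. So $Q$ is not parabolically regular, and by Theorem~\ref{main}(c) neither is $g$.

(b) Put $\nu=n_1$ and let $s\ge2$ be the number of Jordan blocks of $N_1$. Let $\Omega$ consist of the matrices whose characteristic polynomial is
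\[
\big((z-\mu_1-\tau)^\nu+\tau^{s+1}\big)\prod_{m\ge2}(z-\mu_m)^{n_m}\qquad\text{for some }\tau\ge0 .
\]
The trace of such a matrix is $\tr X+\nu\tau$. So $\Omega$ is closed, and $\tau$ is small near $X$. For bounded $c$ and small $t$, the value $Q_t(c)$ is $0$ or $\infty$. Writing $\tau=ta$, we see that it is $0$ exactly when $c^m=0$ for $m\ge2$ and, for some $a\ge0$,
\[
c^1_j=\binom\nu j(-a)^jt^{\,j-d^1_j}\quad(j<\nu),\qquad c^1_\nu=(-a)^\nu t^{\nu-s}+a^{s+1}t .
\]
By \eqref{dj}, $Q_0$ is finite only at the points $(-\nu a,0,\dots,0)$ with $a\ge0$. Keeping $a$ fixed gives an optimal parabolic approach to each of them. So $Q$ is parabolically regular.

We have $\Lambda(P_1)=(-\nu,0,\dots,0)$, so $\d^2g(X,0)(P_1)=0$ by Theorem~\ref{main}(a). If $g$ were parabolically regular, Proposition~\ref{red} would give $t_k\downarrow0$ and $D_k=P_1+O(t_k)$ in $\D$ with $X+t_kD_k\in\Omega$. A matrix $N_1+t_kI+O(t_k^2)$ would then have characteristic polynomial $(z-\tau_k)^\nu+\tau_k^{s+1}$. The trace gives $\tau_k=t_k+O(t_k^2)$. Since $N_1$ has nullity $s$, evaluation at $z=\tau_k$ gives
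\[
\tau_k^{s+1}=\det\big(-N_1+O(t_k^2)\big)=O(t_k^{2s}).
\]
This is impossible because $s+1<2s$.
\end{proof}

We end with the spectral abscissa, for which $\theta(u)=\max_i\re u_i$. Let $X=N\ne0$ be nilpotent, and let
\begin{equation}\label{phi}
\phi(z)=\frac zn+\sum_{j=2}^nb_jz^j,\qquad \re b_2\ge0 .
\end{equation}
We put $b_j=0$ for $j>n$. By \cite[Theorem~7.2]{bo}, the matrices $Y=\phi'(N)^*$ are exactly the regular subgradients of the spectral abscissa at $N$.

\begin{Example}[spectral abscissa, any Jordan structure]\label{ex}
Suppose that $\re b_2>0$. The polyhedral function $\theta$ is twice epi-differentiable and parabolically regular, and $\d^2\theta(0,y)$ is the indicator function of $\{w\mid\re w_1=\dots=\re w_n\}$; see \cite[13.9 and 13.68]{rw}. On $\cal Z$, the function $h_0$ is therefore finite only at the vectors $i\eta$ with $\eta$ real, where it equals $2(\re b_2)\|\eta\|^2$. So \eqref{nd} holds. By Theorem~\ref{nondeg}, the spectral abscissa is twice epi-differentiable at $N$ for $Y$, and
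\[
\d^2g(N,Y)(H)=
\begin{cases}
\Xi(H)-\frac2n\re\big(b_2(\tr H)^2\big)&\text{if }F_j(0,H)=0\text{ for }j=2,\dots,n,\\
\infty&\text{otherwise.}
\end{cases}
\]
If $N$ is a single Jordan block, it is also parabolically regular at $N$ for $Y$.
\end{Example}

When $\re b_2=0$, condition \eqref{nd} fails and the Jordan quotient is needed. The answer then depends on the parity of $n$.

\begin{Proposition}[spectral abscissa at a Jordan block]\label{absc}
Let $N$ be a single nilpotent Jordan block of size $n\ge2$, and let $Y=\phi'(N)^*$ with $\phi$ as in \eqref{phi}. The spectral abscissa is parabolically regular at $N$ for $Y$ if and only if one of the following holds:
\begin{itemize}
\item[\rm(a)] $\re b_2>0$;
\item[\rm(b)] $\re b_2=\im b_3=\re b_4=0$;
\item[\rm(c)] $\re b_2=\im b_3=0$, $\re b_4<0$, and $n$ is even.
\end{itemize}
\end{Proposition}
\begin{proof}
By Example~\ref{ex} we may assume that $\re b_2=0$. By Theorem~\ref{main}(d) it suffices to study $Q$. Let $(t,c')$ run through an approach to $c$. The roots $x(t,c')$ have mean $-tc_1'/n$. Subtract it and call the result $\zeta=\xi+i\eta$, where $\xi,\eta\in\R^n$ have zero sums. The monic polynomial with roots $\zeta_i$ has coefficients $tc_j'+O(t^2)$ for $j\ge2$. Newton's identities give
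\begin{equation}\label{newton}
\pi_j:=\sum_i\zeta_i^j=-jtc_j'+O(t^2),\qquad 2\le j\le n .
\end{equation}
Expanding the power sums of the roots about their mean, we obtain
\[
Q_t(c')=\frac{2\omega(\zeta)}{t^2}+\beta(c')+O(t),\qquad
\omega(\zeta)=\max_i\xi_i-\re\sum_{j=2}^nb_j\pi_j,
\]
where $\beta$ is a real quadratic form. We have $\max_i\xi_i\ge\|\xi\|/n$, while replacing $\zeta$ by $i\eta$ changes each $\pi_j$ by $O(\|\xi\|\|\zeta\|)$. So, for small $\zeta$,
\begin{equation}\label{omega}
\omega(\zeta)\ge\omega(i\eta)=-(\im b_3)\sum_i\eta_i^3-(\re b_4)\sum_i\eta_i^4+O(\|\eta\|^5).
\end{equation}

Suppose that $Q_t(c')$ is bounded above. Since $\pi_j=O(t)$, we get $\xi=O(t)$ and then $\|\eta\|^2=\|\xi\|^2-\re\pi_2=O(t)$. Hence
\[
\pi_2=-\|\eta\|^2+O(t^{3/2}),\qquad\pi_3=-i\sum_i\eta_i^3+O(t^2),\qquad\pi_j=O(t^2)\quad(j\ge4).
\]
By \eqref{newton}, $\|\eta\|^2/t\to2c_2$, and
\begin{equation}\label{dom}
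c_2\in[0,\infty),\qquad c_j=0\quad(j\ge3).
\end{equation}
If the approach is parabolic, then also $\sum_i\eta_i^3=O(t^2)$; for $n=2$ this sum is zero.

Conversely, let $c$ satisfy \eqref{dom}, and let $e$ belong to the sphere $\Sigma$ of real unit vectors with zero sum. The numbers $-tc_1/n+i\sqrt{2c_2t}\,e_j$, $j=1,\dots,n$, have power sums of order $O(t)$. They are therefore the entries of $x(t,c')$ with $c'$ bounded. By \eqref{newton}, this is an approach to $c$, and it is parabolic if $c_2=0$ or $\sum_ie_i^3=0$.

If $\im b_3\ne0$, then $n\ge3$, and a suitable $e$ gives $Q_0(c)=-\infty$ when $c_2>0$. By \eqref{omega}, no parabolic approach attains this value. If $\im b_3=0$, the two preceding paragraphs give, for $c$ as in \eqref{dom},
\[
Q_0(c)=\beta(c)+8c_2^2\,\min_{e\in\Sigma}\Big(-(\re b_4)\sum_ie_i^4\Big).
\]
They also show that $Q$ is parabolically regular exactly when this minimum is attained at some $e$ with $\sum_ie_i^3=0$. For necessity, take $c_2>0$ and a cluster point of $\eta/\|\eta\|$ along an optimal parabolic approach. If $\re b_4=0$, the vector $(1,-1,0,\dots,0)/\sqrt2$ will do.

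Let $\re b_4\ne0$, so that $n\ge4$. An extremum of $\sum_ie_i^4$ on $\Sigma$ satisfies $e_i^3=ae_i+a'$ for all $i$, with multipliers $a,a'$. If $\sum_ie_i^3=0$, then $a'=0$. In that case $e$ has $2l$ nonzero entries of equal modulus, and $\sum_ie_i^4=1/(2l)$. The vector $(3,-1,-1,-1,0,\dots,0)/\sqrt{12}$ gives $7/12>1/2$, so no such $e$ maximizes $\sum_ie_i^4$. This settles $\re b_4>0$.

For $\re b_4<0$ we must minimize $\sum_ie_i^4$, which is at least $1/n$. If $n$ is even, this bound is attained with $2l=n$. If $n$ is odd, then $1/(2l)\ge1/(n-1)$. A vector of $\Sigma$ taking two values, with multiplicities $(n\pm1)/2$, gives
\[
\sum_ie_i^4=\frac{n^2+3}{n(n^2-1)}<\frac1{n-1},
\]
because $n>3$. So no minimizer has $\sum_ie_i^3=0$.
\end{proof}

\section{Conclusion and Future Research}

The transfer of parabolic regularity needs no convexity, continuity or parabolic epi-differentiability of the symmetric function, and no symmetry of the matrix. For complex matrices, it holds in its original form exactly at the diagonalizable ones. With the Jordan quotient, it holds exactly when no eigenvalue is both defective and derogatory. The same quotient gives the second subderivative and decides twice epi-differentiability at every complex matrix.

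Two questions remain. At an eigenvalue that is defective and derogatory, Theorem~\ref{main}(c) decides parabolic regularity only on an open dense set of directions, and Theorem~\ref{sharp}(b) shows that the other directions require a finer condition. Also, our results on $\R^{n\times n}$ are limited to diagonalizable matrices. The proof of Proposition~\ref{open}(b) uses the complex open mapping theorem, so general real Jordan structures call for another argument.

\end{document}
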